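# Learning an Optimal Dynamic Treatment Rule Without Recall in Polynomial Time: The Role of the Margin Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of an optimal dynamic treatment rule when each decision may use past treatments, baseline covariates and $q$ current measurements, but not earlier measurements. Backward induction is not valid for such rules in general. The data come from a sequentially randomized trial with a fixed number $T\ge2$ of binary treatments. We assume Hölder smoothness of order $\beta$, and a margin condition with exponent $\alpha$ within each baseline stratum. With unlimited computation, the regret is polynomially small in the sample size $n$. For $\alpha\ge1$, we attain a polynomial rate in polynomial time. For $0\le\alpha<\min(1,1/\beta)$, we attain in polynomial time the rate $(\log n)^{-\gamma}$, where

$$\gamma=\frac{1+\alpha}{1-\alpha}\left(\frac12+\frac{\beta}{q-\alpha\beta}\right).$$

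If the margin constant is large enough and the randomized Gap Exponential Time Hypothesis holds, no polynomial-time estimator improves this worst-case rate. Under these conditions, and for $\beta\le q$, a polynomial rate is attainable in polynomial time exactly when $\alpha\ge1$.

**Keywords:** causal inference; computational complexity; dynamic treatment; margin condition; super-learning

## 1 Introduction

Suppose that a patient is seen at several visits, and that at each visit a few measurements are taken and a treatment is chosen. A rule intended for routine use often responds only to the current measurements, some baseline characteristics and the treatments already given. The best rule that depends on user-supplied covariates $V(t)$ at time $t$ is called the $V$-optimal rule.

Luedtke and van der Laan [1] showed how to learn this rule by a sequence of regression or classification problems, combined by cross-validation. Their representation of the rule requires that the earlier $V(t)$ be a function of the later one, or else that a conditional mean restriction hold. A rule that responds to the current measurement alone fails the first requirement, and nothing in the design of a trial implies the second.

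In this article we ask how well such a rule can be learned by any computationally feasible method.

### 1.1 State of the art

Q-learning, structural nested mean models and backward outcome weighted learning fit one time point at a time [2–4], as does the sequential super-learner [1]. For restricted classes of rules, backward induction can be inconsistent [5]. One can instead maximize an estimate of the mean outcome over all time points at once [4–6], and a super-learner of this kind is sketched in Appendix D of [1]. The regret bounds of Sakaguchi [5] for this approach concern a global maximizer of a nonconvex criterion. Laha et al. [7] show that broad classes of concave surrogates for the criterion are not Fisher consistent.

When the distribution is known, the problem is a team decision problem, or a limited memory influence diagram [8]. Papadimitriou and Tsitsiklis [9] showed that the NP-hardness of discrete team problems carries over to continuous ones. Dense discrete problems nonetheless admit additive approximation schemes [10–12]. These results do not give the best rate of convergence attainable in polynomial time, and they do not involve margin conditions.

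Margin conditions limit the proportion of subjects whose treatment effect is near zero. They are known to improve the exponent of a polynomial statistical rate [13, 14], and a strong version is used for the mean outcome loss in [1]. We are not aware of earlier work on their effect on the computational cost of optimizing rules without recall. Gaps between statistical and polynomial-time rates are known in high-dimensional problems [15, 16]. The gap found here is exponential, and occurs with two visits and one scalar measurement per visit.

### 1.2 Learning an optimal rule without recall

We work with a known treatment mechanism, a fixed number of time points, and the smoothness and margin conditions of Section 2. There are three results.

1. If $\alpha\ge1$, a library of polynomially many rules, each computed by iterating blip function estimates, contains a nearly optimal rule. This gives a polynomial rate in polynomial time. We need neither uniqueness of the optimum, nor concavity, nor a good starting value.
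2. If $\alpha<\min(1,1/\beta)$, a different library gives the rate $(\log n)^{-\gamma}$ in polynomial time.
3. If $\alpha<\min(1,q/\beta)$ and the margin constant is large enough, no polynomial-time estimator improves on $(\log n)^{-\gamma}$ in the worst case, under the randomized Gap Exponential Time Hypothesis. In the same range, a polynomial rate is attainable in polynomial time if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$.

The lower bound applies to every polynomial-time method, whatever its loss function, library or optimization routine. The threshold $\alpha=1$ is the familiar case in which the blip function has a bounded density at zero.

### 1.3 Organization of article

Section 2 sets up the problem. Section 3 treats $\alpha\ge1$ and Section 4 treats $\alpha<1$. Section 5 gives the lower bounds, and Section 6 discusses what remains open. The proofs are in the appendix.

## 2 Formulation of the estimation problem

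### 2.1 Parameter of interest

We observe $n$ i.i.d. copies of $O=(L(1),A(1),\dots,L(T),A(T),Y)\sim P$, with $T\ge2$, $A(t)\in\{0,1\}$ and $Y\in[0,1]$. Overbars denote histories. The conditional probability $g_t(O)$ of the treatment received at time $t$ is known and at least $\delta>0$. We take $\delta\le1/2$ and put $W=Y/\prod_t g_t(O)$.

Let $Z\in[0,1]^r$, with $r\ge0$, be part of $L(1)$. Let $X(t)\in[0,1]^q$, with $q\ge1$, be part of $L(t)$. Set $V(t)=(Z,X(t))$ and $D=r+Tq$. A rule $d$ assigns treatment $d_t(\bar A(t-1),V(t))$ at time $t$. Its mean outcome is

$$\Psi(d)=E_P\big[W\,I\{A(t)=d_t(\bar A(t-1),V(t))\text{ for all }t\}\big].$$

The regret of an estimator $d_n$ is $\mathrm{Reg}_n(P)=\sup_d\Psi(d)-E\,\Psi(d_n)$.

For $a\in\{0,1\}^T$, let $K_a(z,x)$ be the Lebesgue density of the measure

$$S\mapsto E_P\big[W\,I\{\bar A(T)=a,\ (Z,\bar X(T))\in S\}\big].$$

Under the static intervention $a$, this is the regression of the outcome on $(Z,\bar X(T))$ times the density of these covariates.

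Put $\ell=\lceil\beta\rceil-1$. Let $\mathcal H(\beta,\Lambda)$ be the class of functions whose partial derivatives of order at most $\ell$ are bounded by $\Lambda$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $\Lambda$. Our first assumption is the following, with $\beta>0$ and $\Lambda\ge1$.

**A1** Each $K_a$ exists and belongs to $\mathcal H(\beta,\Lambda)$.

### 2.2 Blip functions and the margin condition

Fix $z$. A *node* $\nu$ is a time $t$ together with a treatment history in $\{0,1\}^{t-1}$. There are fewer than $2^T$ nodes. Within the stratum $Z=z$, a possibly randomized rule is a family $f=(f_\nu)$ of functions $f_\nu:[0,1]^q\to[0,1]$ giving the probability of treatment.

Let $\pi^f_t(a,x_t)$ be the probability that $f$ assigns $a_t$ after the history $(a_1,\dots,a_{t-1})$. Define

$$\Psi_z(f)=\sum_a\int K_a(z,x)\prod_t\pi_t^f(a,x_t)\,dx,$$

so that $\Psi$ is the integral of $\Psi_z$ over $z$. The *blip function* at a node $\nu$ of time $t$ is

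$$b^f_\nu(x_t)=\sum_{a\text{ extending }\nu}(2a_t-1)\int K_a(z,x)\prod_{t'\ne t}\pi^f_{t'}(a,x_{t'})\,dx_{-t}.\tag{1}$$

This is the stratum-specific effect of $A(t)$ when all other treatments follow $f$, multiplied by the density of the stratum. It belongs to $\mathcal H(\beta,2^T\Lambda)$. Even its sign can depend on the earlier decision rules, which is why backward induction fails.

If $f$ and $f'$ differ only at time $t$, then

$$\Psi_z(f')-\Psi_z(f)=\sum_{\nu\text{ at time }t}\int b^f_\nu\,(f'_\nu-f_\nu).\tag{2}$$

A continuous $K_a(z,\cdot)$ is a uniform limit of finite sums of products of functions of the individual $x_t$. Hence $\Psi_z$ is weak-$*$ continuous and has a maximizer. Applying (2) at each time in turn gives a deterministic maximizer.

Write $|S|$ for Lebesgue measure. Our second assumption is the following, with $\alpha\ge0$ and $C_M\ge1$.

**A2** For every $z$, some deterministic maximizer $f^*$ of $\Psi_z$ has the following property. At each node, either $f^*_\nu$ is constant, or $b^*_\nu=b_\nu^{f^*}$ satisfies

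$$\big|\{v:|b^*_\nu(v)|\le u\}\big|\le C_Mu^\alpha\quad\text{for all }u>0.\tag{3}$$

For $\alpha=0$, A2 is no restriction. When the stratum densities are bounded above and below, (3) is the usual margin condition within the stratum, with the zero set of the blip function included.

We call a node *free* if $f^*_\nu$ is not constant. By (2), we may assume at free nodes that $f^*_\nu=I(b^*_\nu>0)$ wherever $b_\nu^*\neq0$. A *pattern* specifies the free nodes and the constant values at the other nodes. There are at most $3^{2^T}$ patterns.

Let $\mathcal M_\alpha$ be the set of distributions satisfying A1 and A2.

### 2.3 Polynomial-time estimators

The quantities $T,q,r,\delta,\Lambda,C_M$ and the rational numbers $\alpha,\beta$ are fixed and known. Constants $c,C>0$ may depend on them and may change from line to line.

A *polynomial-time estimator* is a randomized Turing machine that reads binary digits of the data, runs for $n^{O(1)}$ steps, and returns Boolean circuits that compute a rule. We suppress the rounding of tuning constants to rationals. Step functions below are constant on the cells of a dyadic grid with $n^{O(1)}$ cells and mesh at most $n^{-1/\min(\beta,1)}$.

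We use the following standard bound.

**Lemma 1**—*Suppose that $\omega$ is bounded, $\xi\in[0,1]^p$, and $E[|\omega|I(\xi\in S)]\le C|S|$ for all $S$. Suppose that $S\mapsto E[\omega I(\xi\in S)]$ has a density $F\in\mathcal H(\beta,C)$. From $n$ copies of $(\omega,\xi)$, one can compute in polynomial time a step function $\tilde F$ such that*

$$\|\tilde F-F\|_\infty\le C(\log n/n)^{\beta/(2\beta+p)}$$

*with probability at least $1-n^{-2}$.*

In particular, we obtain step functions $\tilde K_a$ such that, except with probability $O(n^{-2})$,

$$\max_a\|\tilde K_a-K_a\|_\infty\le\varepsilon_n:=C(\log n/n)^{\beta/(2\beta+D)}.\tag{4}$$

Let $\tilde\Psi_z$ and $\tilde b^f$ be the corresponding plug-in quantities. On (4), we have $|\tilde\Psi_z(f)-\Psi_z(f)|\le\varepsilon_n$ for all $z$ and $f$. The maximum of $\tilde\Psi_z$ is attained by a deterministic rule that is constant on grid cells, by (2). Exhaustive search therefore has regret $O(\varepsilon_n)$ for every $\alpha$, although it takes exponential time.

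Our estimators instead build a library of rules for each grid cell of $z$ and select the member that maximizes $\tilde\Psi_z$. Suppose that, on (4) and for each $z$, the library contains with probability $1-O(1/n)$ a rule whose value is within $\Delta$ of $\max\Psi_z$. Integrating over $z$ then gives

$$\mathrm{Reg}_n(P)\le\Delta+2\varepsilon_n+O(1/n).\tag{5}$$

## 3 Super-learning when the margin exponent is at least one

A natural procedure is to replace $f$ repeatedly by $I(b^f>0)$. It can stop at a rule that is not optimal. We modify it by fixing in advance the coarse features of the rule that enter the blip function.

Let $\Pi f$ be the rule obtained by averaging each $f_\nu$ over the cells of a coarse dyadic grid with $m_0$ cells per axis. Here $m_0$ is a large constant that does not depend on $n$. An *anchor* is a rule that is constant on these cells and takes values in $\{0,1/n,\dots,1\}$. There are $n^{O(1)}$ anchors. Let $\hat b^f$ denote an estimate of $b^f$.

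**Algorithm 1** Library of anchored blip iterations

For each pattern and each anchor $w$:

1. Let $f^0$ follow the pattern and equal zero at its free nodes.
2. For $j=0,\dots,J-1$, where $J=\lceil\log_2n\rceil$, update every free node by
$$f^{j+1}_\nu=I\left(\hat b_\nu^{\,w}+\hat b_\nu^{\,f^j}-\hat b_\nu^{\,\Pi f^j}>0\right).$$
3. Add $f^J$ to the library.

For an anchor near $\Pi f^*$, the iteration contracts towards $f^*$ from any starting value. Enumerating a finite-dimensional component and solving for the remainder by contraction is in the spirit of the classical Lyapunov–Schmidt reduction.

**Theorem 1**—*Let $\alpha\ge1$.*

*(a) There is a polynomial-time estimator with $\sup_{P\in\mathcal M_\alpha}\mathrm{Reg}_n(P)=O(\varepsilon_n)$.*

*(b) If $r=0$, there is a polynomial-time estimator with*

$$\sup_{P\in\mathcal M_\alpha}\mathrm{Reg}_n(P)=O\left(\left(\frac{\log^2n}{n}\right)^{\frac{\beta(1+\alpha)}{2\beta+q}}+\sqrt{\frac{\log n}{n}}\right).$$

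The estimator in (b) is a discrete super-learner that maximizes the estimated mean outcome on a validation sample. Up to logarithms, its first term is the plug-in rate of Audibert and Tsybakov [13] for a single decision with $q$ covariates.

## 4 Estimation when the margin exponent is below one

For $\alpha<1$, an error $u$ in the blip function can change the rule on a set of measure $u^\alpha\gg u$, and the contraction is lost. We instead keep a set of covariate values at which the treatment is undecided, and shrink this set in rounds.

Suppose that the optimal blip functions are known to accuracy $u$. The undecided set then has measure $O(u^\alpha)$. When $\alpha\beta<1$, its box dimension at the relevant scales is at most $q-\alpha\beta$. We show that $O(N)$ further bits determine the blip functions on this set to accuracy

$$O\left(u^\alpha N^{-1/2-\beta/(q-\alpha\beta)}\right).$$

Polynomial time allows us to try all values of these bits when $N\asymp\log n$. Equating the last display with $u$ gives the attainable accuracy, and the regret is of order $u^{1+\alpha}$. This leads to the exponent

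$$\gamma=\frac{1+\alpha}{1-\alpha}\left(\frac12+\frac\beta{q-\alpha\beta}\right).\tag{6}$$

**Theorem 2**—*Let $0\le\alpha<\min(1,1/\beta)$. There is a polynomial-time estimator with*

$$\sup_{P\in\mathcal M_\alpha}\mathrm{Reg}_n(P)=O\big((\log n)^{-\gamma}\big).$$

The proof uses three ideas from other settings. Guessing the optimal solution on a random sample comes from dense optimization [10, 11]. Multiscale coding is classical in the theory of metric entropy [17]. Shrinking an undecided region is common in active learning [18]. The exponent (6) comes from applying the multiscale code to the sampling error, on the undecided set only.

## 5 Lower bounds for polynomial-time estimators

For $\delta_0\in(0,1)$, consider the following *gap problem*. Given a 3-CNF formula with $s$ clauses, decide whether it is satisfiable or whether every assignment satisfies at most $(1-\delta_0)s$ clauses. The PCP theorem [19] states that this problem is NP-hard for some $\delta_0$. We also use the following standard hypothesis [20, 21], in its randomized form.

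**Gap-ETH** There are $\delta_0,c_0>0$ such that no randomized algorithm solves the gap problem with error probability at most $1/3$ in time $O(2^{c_0s})$.

**Theorem 3**—*Let $0\le\alpha<\min(1,q/\beta)$, and let $C_M$ exceed a constant depending only on $\alpha,\beta,q$.*

*(a) Under Gap-ETH, every polynomial-time estimator satisfies*

$$\limsup_{n\to\infty}\ (\log n)^\gamma\sup_{P\in\mathcal M_\alpha}\mathrm{Reg}_n(P)>0.$$

*(b) A polynomial-time estimator with $\sup_{P\in\mathcal M_\alpha}\mathrm{Reg}_n(P)=O(n^{-c})$ for some $c>0$ exists if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$.*

Part (b) shows that some complexity assumption is unavoidable in (a). The distributions used in the proof have independent uniform covariates, balanced randomization and a binary outcome, and only the first two treatments matter.

Combining the three theorems gives the following.

**Corollary 1**—*Let $C_M$ be as in Theorem 3 whenever $\alpha<1$.*

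*(a) Under Gap-ETH, if $\alpha<\min(1,1/\beta)$, then $(\log n)^{-\gamma}$ is the best worst-case rate attainable in polynomial time.*

*(b) If $\beta\le q$ and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, then a polynomial worst-case rate is attainable in polynomial time if and only if $\alpha\ge1$.*

**Example 1**—One measurement at each of two visits. Take $T=2$, $r=0$ and $q=\beta=1$. Exhaustive search has regret $O((\log n/n)^{1/4})$ for every $\alpha$. Under the conditions of Corollary 1, the best polynomial-time rate is $(\log n)^{-3/2}$ at $\alpha=0$ and $(\log n)^{-15/2}$ at $\alpha=1/2$. At $\alpha=1$, the super-learner of Theorem 1(b) has regret $O(\sqrt{\log n/n})$. □

## 6 Discussion

The recall condition in [1] cannot simply be dropped. Without it, and under the assumptions of Theorem 3, no polynomial-time method has a polynomial worst-case rate over a Hölder class, however high the order of smoothness. A margin condition with exponent one restores polynomial rates.

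The results have several limits.

- The degrees of the polynomial running times are large and depend on $T$ and the other constants. Our estimators establish what is attainable, and practical versions would need smaller libraries.
- The lower bounds are worst-case statements, and the hard distribution changes with $n$.
- When $r>0$, the upper bounds use the margin condition in every stratum of $Z$. This is stronger than a condition averaged over $Z$.
- For $\beta>1$ and $1/\beta\le\alpha<1$, we have not determined the best rate. Theorem 3 still excludes polynomial rates when $\alpha<q/\beta$.

It would also be useful to treat unknown treatment mechanisms and rules that remember a moving window of measurements.

# Appendix

## A Proofs for Sections 2 and 3

### Proof of Lemma 1

Partition $[0,1]^p$ into $m^p$ cubes, where $m\asymp(n/\log n)^{1/(2\beta+p)}$ is a power of two. The $L^2$ projection of $F$ on piecewise polynomials of degree $\ell$ has uniform error $O(m^{-\beta})$.

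For each cube $Q$ and each bounded rescaled Legendre polynomial $\phi$ of degree at most $\ell$, estimate $\int_QF\phi$ by the sample mean of $\omega\phi(\xi)I(\xi\in Q)$. The summands are bounded and have variance $O(m^{-p})$. By Bernstein's inequality and a union bound, all errors are $O(\sqrt{m^{-p}\log n/n})$ with probability at least $1-n^{-2}$.

The estimated projection therefore has uniform error $O(m^{-\beta}+\sqrt{m^p\log n/n})$. Evaluating it at the lower corner of each fine grid cell adds $O(1/n)$. So does truncating the data to $O(\log n)$ digits. □

### Proof of Theorem 1

Fix $z$ and write $\|f\|_1=\sum_\nu\int|f_\nu|$. Telescoping the product in (1) gives

$$\|b_\nu^f-b_\nu^{f'}\|_\infty\le C\|f-f'\|_1.\tag{7}$$

The factors of that product depend on disjoint sets of variables. Hence $b^{\Pi f}_\nu$ is obtained from (1) by replacing $K_a$ with its average over coarse cells in $x_{-t}$. This average is uniformly within $Cm_0^{-\min(\beta,1)}$ of $K_a$. The same telescoping argument gives

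$$\big\|(b^f_\nu-b_\nu^{\Pi f})-(b_\nu^{f'}-b_\nu^{\Pi f'})\big\|_\infty\le\lambda_0\|f-f'\|_1,\qquad\lambda_0=Cm_0^{-\min(\beta,1)}.\tag{8}$$

Choose $m_0$ so that $2^TC_M\lambda_0\le1/2$.

Consider the run of Algorithm 1 with the pattern of $f^*$ and an anchor satisfying $\|w-\Pi f^*\|_1\le2^T/n$. Suppose that every blip estimate used in this run has uniform error $O(\varepsilon)$, where $1/n\le\varepsilon\le1$. Put $D_j=\|f^j-f^*\|_1$. Since

$$b^*=b^{\Pi f^*}+(b^{f^*}-b^{\Pi f^*}),$$

(7) and (8) show that the function thresholded at step $j$ is uniformly within $e_j=C\varepsilon+\lambda_0D_j$ of $b^*_\nu$. Thus $f_\nu^{j+1}$ differs from $f^*_\nu$ only where $|b_\nu^*|\le e_j$. By (3) and $\alpha\ge1$,

$$D_{j+1}\le2^T\min(1,C_Me_j^\alpha)\le2^TC_Me_j\le C\varepsilon+D_j/2.$$

It follows that $e_{J-1}=O(\varepsilon)$. So $f^J$ differs from $f^*$ only on sets of measure $O(\varepsilon^\alpha)$, on which $|b^*_\nu|=O(\varepsilon)$.

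Change $f^*$ to $f^J$ one time point at a time. By (7), the blip functions of the intermediate rules are $O(\varepsilon+\varepsilon^\alpha)=O(\varepsilon)$ on these sets. Then (2) gives

$$\Psi_z(f^*)-\Psi_z(f^J)=O(\varepsilon^{1+\alpha}).\tag{9}$$

For (a), take $\hat b=\tilde b$ and $\varepsilon=\varepsilon_n$, and apply (5).

For (b), split half of the sample into $J$ blocks and use a new block at each iteration. Given the earlier blocks, the rules $w$, $f^j$ and $\Pi f^j$ are fixed. For any fixed rule $f$, Lemma 1 applies to $b^f_\nu$ with $\xi=X(t)$ and

$$\omega=W(2A(t)-1)\,I\{\bar A(t-1)\text{ is the history of }\nu\}\prod_{t'\ne t}\pi^f_{t'}(\bar A(T),X(t')).$$

Thus (9) holds with $\varepsilon=(\log^2n/n)^{\beta/(2\beta+q)}$, except with probability $O(1/n)$.

Select from the library by the inverse probability weighted estimate of $\Psi$ on the other half of the sample. The library has $n^{O(1)}$ members and $W$ is bounded. By Hoeffding's inequality, the selection adds $O(\sqrt{\log n/n})$ to the expected regret. □

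## B Proof of Theorem 2

A *level-$i$ cube* is a half-open dyadic cube of side $2^{-i}$ in $[0,1]^q$. Define

$$N_i=\lceil2^{i(q-\alpha\beta)}\rceil,\qquad\eta_i=2^{-i\beta}N_i^{-1/2}.$$

Since $\alpha\beta<1\le q$, the sequence $N_i$ grows geometrically.

### B.1 Size of the undecided set

**Lemma 2**—*Suppose that $b\in\mathcal H(\beta,2^T\Lambda)$ satisfies (3) and that $\alpha\beta<1$. Then $\{|b|\le2^{-i\beta}\}$ meets at most $CN_i$ level-$i$ cubes.*

*Proof.* The $\theta$-neighborhood of the zero set of a nonzero polynomial of degree at most $\ell$ has volume $O(\theta)$ in a fixed ball, for $\theta\le1$, with a constant that does not depend on the polynomial [22]. Hence such a zero set meets at most $C_12^{m(q-1)}$ closed level-$m$ cubes, where $C_1$ depends only on $q$ and $\ell$.

For each $m$ there is an $\epsilon(m)>0$ such that the same count holds for $\{|p|\le\epsilon(m)\|p\|_\infty\}$, for all such polynomials $p$. If not, we could take a convergent sequence of normalized polynomials whose sublevel sets, at heights tending to zero, all meet the same collection of too many closed cubes. The limit would have a zero in each of these cubes.

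Fix $m$ with $C_12^{m(q-1)}\le\frac12\,2^{m(q-\alpha\beta)}$. Let $n_i$ be the count in the lemma. Every cube counted by $n_{i+m}$ lies in a cube $Q$ counted by $n_i$.

Call $Q$ flat if $\sup_Q|b|\le M'2^{-i\beta}$, where $M'$ is a large constant. By (3), there are at most $C_M(M')^\alpha N_i$ flat cubes.

On any $Q$, the function $b$ is within $C2^{-i\beta}$ of a Taylor polynomial $p$. If $Q$ is not flat, then

$$Q\cap\{|b|\le2^{-i\beta}\}\subseteq\Big\{|p|\le\frac{C+1}{M'-C}\,\sup_Q|p|\Big\}.$$

Choose $M'$ so that the fraction is positive and at most $\epsilon(m)$. Rescaling $Q$ to the unit cube, we obtain

$$n_{i+m}\le\tfrac12\,2^{m(q-\alpha\beta)}n_i+CN_i.$$

Hence $n_i2^{-i(q-\alpha\beta)}$ is bounded. □

### B.2 Refining a blip function

Fix $z$ and assume (4). A *state* consists of a deterministic step rule $f$ and, for each node, a union of grid cells $U_\nu$. We call the state *$u$-correct* if

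- $f_\nu=f^*_\nu$ outside $U_\nu$;
- $|b_\nu^*|\le u$ on $U_\nu$;
- $U_\nu$ is empty unless $\nu$ is free.

By (3), a $u$-correct state has $|U_\nu|\le C_Mu^\alpha$.

**Lemma 3**—*Given a state, a node $\nu$ and an integer $j$, one can generate a random list of $2^{O(N_j)}\log n$ step functions, in time $2^{O(N_j)}n^{O(1)}$, with the following property. Suppose that the state is $u$-correct with $u\le2^{-j\beta}$. Let $f'$ be any fixed deterministic rule that agrees with $f$ outside the undecided sets. Then, with probability at least $1-n^{-2}$, some $\hat b$ in the list satisfies*

$$\sup_{U_\nu}|\hat b-b_\nu^{f'}|\le C_2(u^\alpha\eta_j+\varepsilon_n).$$

*The constants do not depend on $u$, $j$ or $f'$.*

*Proof.* **Sampling.** Let $t$ be the time of $\nu$, and write $v=x_t$ and $y=x_{-t}$. Let $\Omega$ be the set of $y$ such that, for some $t'\ne t$, the component $y_{t'}$ lies in an undecided set of time $t'$. This set is known, and $\mu=|\Omega|\le2^TC_Mu^\alpha$. If $\mu=0$, take $\hat b=\tilde b_\nu^f$. Otherwise, (1) gives

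$$b_\nu^{f'}(v)-b_\nu^f(v)=\int_\Omega\phi_y(v)\,dy,\qquad\phi_y(v)=\sum_a\sigma_a(y)K_a(z,v,y),$$

with unknown $\sigma_a(y)\in\{-1,0,1\}$. Each $\phi_y$ belongs to $\mathcal H(\beta,2^T\Lambda)$.

Draw $y_1,\dots,y_{N_j}$ independently and uniformly from $\Omega$, and enumerate the $2^{O(N_j)}$ possible arrays $(\sigma_a(y_k))$. For the true array,

$$b_\nu^{f'}=b_\nu^f+\frac\mu{N_j}\sum_k\phi_{y_k}+e,\tag{10}$$

where $e$ is the centered sampling error. It remains to describe $e$ on $U_\nu$, to accuracy $O(\mu\eta_j)$, with $O(N_j)$ bits.

**Quantization.** Let $P_i$ be the $L^2$ projection on piecewise polynomials of degree $\ell$ at level $i$, with $P_{-1}=0$. Then $e=\sum_{i\ge0}(P_i-P_{i-1})e$, and the series converges uniformly.

For a level-$i$ cube $Q$, let $c_Q(\phi)$ be the coefficient vector of $(P_i-P_{i-1})\phi$ on $Q$, in the monomial basis rescaled to $Q$. This map is linear, and $|c_Q(\phi_y)|\le C2^{-i\beta}$ by Taylor's theorem. Hoeffding's inequality gives, for $x>0$,

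$$\Pr\left(|c_Q(e)|\ge x\,\mu\,2^{-i\beta}N_j^{-1/2}\right)\le C\exp(-cx^2).\tag{11}$$

Put $\Delta_i=\mu\eta_j2^{-|i-j|\beta/2}$. For each level-$i$ cube $Q$ that meets $U_\nu$, round $c_Q(e)/\Delta_i$ towards zero to obtain an integer vector $k_Q$. Replacing $c_Q(e)$ by $\Delta_ik_Q$ changes $e$ on $U_\nu$ by at most $C\sum_i\Delta_i\le C\mu\eta_j$.

**Coding.** An integer vector $k$ has a self-delimiting code of length $O(1+\log(1+|k|))$.

At each level $i\le j$, record all the vectors $k_Q$ in a fixed order. Since $U_\nu\subseteq\{|b^*_\nu|\le2^{-i\beta}\}$, Lemma 2 shows that there are at most $CN_i$ of them. By (11), $E|k_Q|\le C2^{3(j-i)\beta/2}$. The expected total length at these levels is therefore at most

$$C\sum_{i\le j}N_i(1+j-i)\le CN_j.$$

At finer levels, go through the $O(N_j)$ level-$j$ cubes that meet $U_\nu$. For each one, list only the descendants with $k_Q\ne0$, giving their addresses within that cube and their vectors, and then write an end marker. At depth $m\ge1$ there are $2^{mq}$ descendants, and an address takes $O(m)$ bits. By (11),

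$$\Pr(|k_Q|\ge x)\le C\exp(-cx^22^{m\beta}),\qquad x\ge1.$$

The expected length per level-$j$ cube is thus at most

$$C+C\sum_{m\ge1}m2^{mq}\exp(-c2^{m\beta})=O(1).$$

By Markov's inequality, the whole code has length $O(N_j)$ with probability at least $1/2$.

**The list.** Enumerate all strings up to this length and discard those that are not valid codes. For each remaining string and each array, form the right side of (10), with the decoded function in place of $e$ and $\tilde K$ in place of $K$. Evaluate the result at the lower corner of each grid cell. Using $\tilde K$ and passing to a step function add error $O(\varepsilon_n)$. Repeating the sampling $\lceil2\log_2n\rceil$ times gives the stated probability. □

### B.3 Construction of the library

Set $u_j=M\eta_j^{1/(1-\alpha)}$. Since $\eta_{j+1}\ge c\eta_j$ and $\alpha<1$, we can choose the constant $M$ so that

$$C_2u_j^\alpha\eta_j=C_2M^\alpha\eta_j^{1/(1-\alpha)}\le u_{j+1}/4\quad\text{for all }j.$$

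Choose a constant $j_0$ such that $u_j\le2^{-j\beta}$ for all $j\ge j_0$. Let $J$ be the first index with $N_J\ge\log_2n$. For large $n$, we have $J>j_0$ and $C_2\varepsilon_n\le u_J/4$.

We use the following update. Suppose that a state is $u$-correct and that $|\hat b_\nu-b^*_\nu|\le u'/2$ on $U_\nu$ at each free node. Set $f_\nu=I(\hat b_\nu>0)$ on $U_\nu$, and then replace $U_\nu$ by $U_\nu\cap\{|\hat b_\nu|\le u'/2\}$. The new state is $u'$-correct.

**Initialization.** Enumerate the patterns, taking $U_\nu$ to be the whole cube at free nodes. The class $\mathcal H(\beta,2^T\Lambda)$ has a fixed finite uniform $(u_{j_0}/2)$-net of dyadic step functions. Apply the update with every choice from this net. One of the resulting states is $u_{j_0}$-correct.

**Refinement.** For $j=j_0,\dots,J-1$, apply Lemma 3 to every current state at every free node. Apply the update, with $u'=u_{j+1}$, for every choice from the resulting lists. Taking $f'=f^*$ in the lemma shows that a $u_j$-correct state has a $u_{j+1}$-correct successor, except with probability $O(n^{-2})$.

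**Completion.** The remaining undecided values cannot be filled in arbitrarily, because errors at different times interact. For each final state, proceed through $t=1,\dots,T$. At each node of time $t$, generate a new list by Lemma 3 with $j=J$. Branch over its members $\hat b$, setting $\hat f_\nu=I(\hat b>0)$ on $U_\nu$ and $\hat f_\nu=f_\nu$ elsewhere. The resulting rules $\hat f$ form the library.

Consider a $u_J$-correct state. Let $f^{(t)}$ follow $\hat f$ up to time $t$ and $f^*$ afterwards. Given the choices before time $t$, Lemma 3 applies with $f'=f^{(t-1)}$. Follow the branch in which each $\hat b$ has the accuracy stated there. By (2),

$$\Psi_z(f^{(t-1)})-\Psi_z(f^{(t)})\le\sum_{\nu\text{ at time }t}|U_\nu|\,C_2(u_J^\alpha\eta_J+\varepsilon_n)\le Cu_J^{1+\alpha}.$$

Summing over $t$ shows that, with probability $1-O(1/n)$, the library contains a rule whose loss is at most

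$$C\eta_J^{(1+\alpha)/(1-\alpha)}\le CN_J^{-\gamma}\le C(\log n)^{-\gamma}.$$

Finally, $J=O(\log\log n)$ and $\sum_{j\le J}N_j=O(\log n)$. The total number of branches is therefore

$$(\log n)^{O(\log\log n)}\,2^{O(\log n)}=n^{O(1)}.$$

The theorem follows from (5). □

## C Proof of Theorem 3

We first encode a formula in a bounded matrix, and then encode the matrix in a distribution that satisfies A1 and A2. Constants in this section may also depend on $\delta_0$, except where stated.

### C.1 From a formula to a matrix

For a matrix $G$, write $\|G\|=\max\{x^\top Gy:\|x\|_\infty,\|y\|_\infty\le1\}$. The next lemma combines the standard reduction from satisfiability to maximum cut with a random embedding of $\ell_2$ in $\ell_1$. Such embeddings are used in [23] to prove hardness of approximating matrix norms. Related consequences of Gap-ETH for dense problems appear in [24].

**Lemma 4**—*Fix $\delta_0$ and put $\delta_1=\delta_0/24$. From a formula with $s$ clauses, one can compute in randomized polynomial time a matrix $G$ with $O(s)$ rows and columns and entries in $[-1,1]$, and a number $\theta_s\asymp s^{3/2}$. With probability at least $0.9$,*

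- *$\|G\|\ge(1+\delta_1)\theta_s$ if the formula is satisfiable;*
- *$\|G\|\le(1-\delta_1)\theta_s$ if at most $(1-\delta_0)s$ clauses can be satisfied.*

*Proof.* Code truth values by $\pm1$. Introduce one global variable $\xi_0$, and one new variable $w$ for each clause $l_1\vee l_2\vee l_3$. Associate with the clause the six pairs of literals contained in the triples $(l_1,l_2,w)$ and $(-w,l_3,\xi_0)$.

A triple has two unequal pairs unless it is constant, in which case it has none. By a global sign change, we may take $\xi_0$ to be false. The best choice of $w$ then gives four unequal pairs if the clause is satisfied and two otherwise. So the number $k(\xi)$ of unequal pairs has maximum $2s+2\,\mathrm{OPT}$, where OPT is the largest number of clauses that can be satisfied.

For each of the $6s$ pairs $e=(l,l')$, let $D_e(\xi)=(l-l')/2$. This is a linear function of $\xi$. Let $\sigma_{ie}$ be independent uniform signs for $i\le N_0$, where $N_0$ is a large constant multiple of $s$. Define

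$$F(\xi)=\sum_{i\le N_0}\Big|\sum_e\sigma_{ie}D_e(\xi)\Big|.$$

Suppose that the variable $\xi_v$ occurs $m_v\ge1$ times in the pairs. Give it $m_v$ identical columns in $G$, whose $i$th entry is the coefficient of $\xi_v$ in $\sum_e\sigma_{ie}D_e$, divided by $m_v$. There are $12s$ columns, and all entries lie in $[-1/2,1/2]$.

For $\|y\|_\infty\le1$, we have $\|Gy\|_1=F(\xi)$, where $\xi_v$ is the average of $y$ over the columns of $v$. Since $F$ is convex, $\|G\|$ is the maximum of $F$ over sign vectors.

For a sign vector $\xi$, we have $EF(\xi)=N_0\psi(k(\xi))$, where $\psi(k)$ is the mean absolute value of a sum of $k$ independent signs. Changing one $\sigma_{ie}$ changes $F(\xi)$ by at most 2. The bounded differences inequality gives

$$\Pr\left(|F(\xi)-EF(\xi)|>\delta_0N_0\sqrt s/12\right)\le2\exp(-\delta_0^2N_0/1728).$$

There are at most $2^{4s+1}$ sign vectors. If $N_0/s$ is large enough, none of these deviations occurs, with probability at least $0.9$.

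The function $\psi$ is nondecreasing and satisfies $c\sqrt k\le\psi(k)\le\sqrt k$. For $j\ge1$,

$$\psi(2j+2)-\psi(2j)=\binom{2j}{j}4^{-j}\ge\frac1{2\sqrt j}.$$

With $k_0=4s-2\lceil\delta_0s\rceil$, it follows that $\psi(4s)-\psi(k_0)\ge\delta_0\sqrt s/3$. Take $\theta_s=N_0\{\psi(4s)+\psi(k_0)\}/2$. In both cases, $\|G\|$ lies on the required side of $\theta_s$, at distance at least $\delta_0N_0\sqrt s/12\ge\delta_1\theta_s$. □

### C.2 From a matrix to a trial

Pad $\begin{pmatrix}G&-G\\-G&G\end{pmatrix}$ with zeros to obtain an $N\times N$ matrix $G'$, where $N\asymp s$ is a perfect $q$th power. Its columns sum to zero, and

$$\max_{x,y\in[0,1]^N}x^\top G'y=\|G\|.\tag{12}$$

For small constants $c_1,c_2$ to be chosen, define $h,R,\eta,w,\zeta$ by

$$Nh^q=h^{\alpha\beta},\qquad R=N^{1/q}h\le1,\qquad\eta=h^\beta N^{-1/2},\qquad Nw^q=c_1\eta^{\alpha/(1-\alpha)},\qquad\zeta=c_2h^\beta.$$

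If $\alpha>0$, then as $s\to\infty$,

$$\frac wh\to0,\qquad\frac{w^q}{h^{q/(1-\alpha)}}=c_1N^{\alpha/(2-2\alpha)}\to\infty.\tag{13}$$

Let $p_1,\dots,p_N$ be the centers of the cubes of side $h$ that tile $[0,R]^q$. Let $\rho(x)$ be the Euclidean distance from $x$ to the nearest center, and let $v_q$ be the volume of the unit ball. Fix a nonincreasing piecewise polynomial $\chi\in C^{\ell+1}(\mathbb R)$, with rational coefficients, that equals 1 on $(-\infty,1/4]$ and 0 on $[1/3,\infty)$. Choose $\tau\in(0,1)$ so that

$$(1+\tau)^{2q}(1-\delta_1)\le1-\delta_1/2.$$

The interaction between the first two treatments is

$$H(x,y)=\zeta\sum_{i,j}G'_{ij}\,\chi(|x-p_i|/h)\,\chi(|y-p_j|/h).$$

It satisfies $|H|\le\zeta$ and $\int H(x,y)\,dx=0$.

For $\alpha>0$, put $\kappa=q/\alpha>\beta$ and $\Gamma(u)=\chi(u)u^\kappa+(1-\chi(u))3^{-\kappa}$. The function $\Gamma$ is nondecreasing on $[0,\infty)$. Put $S(u)=1-\chi(1/4+u/12)$, which rises from 0 to 1 on $[0,1]$. The cost of treatment is

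$$B(x)=\lambda\left\{h^\beta\,\Gamma\!\left(\frac{\rho(x)}h\right)+(\tau w)^\beta S\!\left(\frac{\rho(x)-w}{\tau w}\right)+\sum_{k=1}^q\big(x^{(k)}-R\big)_+^\kappa\right\},\tag{14}$$

where $x^{(k)}$ is the $k$th coordinate of $x$. For $\alpha=0$, keep only the middle term.

The first and third terms will enforce the margin condition. The middle term is a barrier: $B\ge B_0:=\lambda(\tau w)^\beta$ wherever $\rho\ge(1+\tau)w$.

We choose the remaining constants as follows.

- If $\alpha>0$, take $c_2=\lambda$. The constant $c_1$ is fixed in the proof of Lemma 5.
- If $\alpha=0$, take $c_1$ so that $2w\le h/4$ and $Nv_q(2w)^q\le1/4$. Then take $c_2\le\lambda$ so that $\zeta\le B_0/8$.

Up to additive constants, $H$ and each of the first two terms of (14) are sums of disjointly supported bumps, each scaled by the $\beta$th power of its length scale. Since $\kappa>\beta$, the functions $B$ and $H$ belong to $\mathcal H(\beta,C\lambda)$, with $C$ depending only on $\alpha,\beta,q$. We can therefore fix $\lambda=\lambda(\alpha,\beta,q)$ so that

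$$K_a(z,x)=\tfrac12-a_1B(x_1)-(1-a_1)a_2\{B(x_2)+H(x_1,x_2)\}$$

takes values in $[0,1]$ and belongs to $\mathcal H(\beta,1)$.

Let $P_G$ have independent uniform covariates $Z,X(1),\dots,X(T)$, independent fair treatments, and a Bernoulli outcome with conditional mean $K_{\bar A(T)}(Z,\bar X(T))$. It satisfies A1. Finally, put $m=v_qw^q$ and

$$\Theta=\zeta m^2\theta_s\asymp\eta^{(1+\alpha)/(1-\alpha)}\asymp s^{-\gamma}.$$

**Lemma 5**—*For $C_M$ as in Theorem 3 and all large $s$, we have $P_G\in\mathcal M_\alpha$. In the first case of Lemma 4, $\sup_d\Psi(d)-1/2\ge(1+\delta_1/2)\Theta$. In the second case, $\sup_d\Psi(d)-1/2\le(1-\delta_1/2)\Theta$.*

*Proof.* Only two nodes affect the mean outcome. Let $f$ be the first decision rule, and let $g$ be the second decision rule after $A(1)=0$. Write $|f|=\int f$. Since $\int H(x,y)\,dx=0$, we have $\Psi_z=1/2+\Phi(f,g)$ for every $z$, where

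$$\Phi(f,g)=-\int fB-(1-|f|)\int gB+\iint f(x)H(x,y)g(y)\,dx\,dy.$$

Let $(f,g)$ be a deterministic maximizer, and use constant rules at all other nodes. Since $\Phi(f,g)\ge\Phi(0,0)=0$,

$$\int fB+(1-|f|)\int gB\le\zeta|f||g|.\tag{15}$$

**Step 1: treatment is given only near the centers.** Suppose first that $\alpha>0$, and put $B_1=\lambda4^{-\kappa}h^\beta$. Then $B\ge B_1$ outside the balls of radius $h/4$ around the centers. For $u<B_1$, the first term of (14) gives

$$|\{B\le u\}|\le Nv_qh^q\big(u/(\lambda h^\beta)\big)^\alpha=v_q(u/\lambda)^\alpha.$$

For $u\ge B_1$, the third term gives $|\{B\le u\}|\le\{R+(u/\lambda)^{1/\kappa}\}^q$, and $R^\kappa=h^\beta$. Hence

$$|\{B\le u\}|\le C_3u^\alpha\quad\text{for all }u>0,\tag{16}$$

where $C_3$ depends only on $\alpha,\beta,q$.

Taking $u=(|f|/2C_3)^{1/\alpha}$ shows that $\int fB\ge c|f|^{1+1/\alpha}$, and likewise for $g$. By (15), we first obtain $|f|\le1/2$ for large $s$, and then

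$$\max(|f|,|g|)\le C\zeta^{\alpha/(1-\alpha)}.$$

By (13), $\zeta^{1/(1-\alpha)}=o(B_0)$. So, for large $s$,

$$|f|\le1/2,\qquad\zeta\max(|f|,|g|)\le B_0/8.\tag{17}$$

If $\alpha=0$, then (15) gives $|f|\le1/4+\zeta/B_0$, and (17) follows from the choice of constants.

The two blip functions are

$$b_1(x)=-B(x)+\int gB+\int H(x,y)g(y)\,dy,$$

$$b_2(y)=-(1-|f|)B(y)+\int f(x)H(x,y)\,dx.$$

By (15) and (17), $\int gB\le\zeta|g|$. Each blip function therefore has the form

$$-\omega B+e,\qquad\omega\in[1/2,1],\quad|e|\le B_0/4,\tag{18}$$

where $e$ is constant on each ball of radius $h/4$. Both are negative wherever $\rho\ge(1+\tau)w$. By (2), $f$ and $g$ vanish almost everywhere on that set.

**Step 2: the margin condition.** We may assume that $\alpha>0$. By (13), $|e|\le B_1/8$ for large $s$. If $u>B_1/8$, the set on which (18) has absolute value at most $u$ is contained in $\{B\le4u\}$, and (16) applies.

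If $u\le B_1/8$, that set is contained in $\{B\le B_1/2\}$, and hence in the balls of radius $h/4$. On its intersection with one ball, $B$ varies by at most $4u$. In that ball, the third term of (14) vanishes and the first two are nondecreasing in $\rho$. Thus $\lambda h^\beta(\rho/h)^\kappa$ also varies by at most $4u$.

Since $x\mapsto x^\alpha$ is subadditive and $\alpha\kappa=q$, the quantity $\rho^q$ varies by at most $h^q(4u/(\lambda h^\beta))^\alpha$. Summing over the $N$ balls bounds the measure by $v_q(4u/\lambda)^\alpha$. This proves A2 with a constant depending only on $\alpha,\beta,q$.

**Step 3: the optimal mean outcome.** By Step 1, $f$ and $g$ have mass at most $(1+\tau)^qm$ near each center and none elsewhere. The function $H$ equals $\zeta G'_{ij}$ on the product of the $i$th and $j$th of these balls. By (12),

$$\max\Phi\le(1+\tau)^{2q}\zeta m^2\|G\|.$$

Conversely, indicators of unions of balls of radius $w$ give

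$$\max\Phi\ge\zeta m^2\|G\|-2Nm\sup_{\rho\le w}B.$$

The last term is zero if $\alpha=0$. If $\alpha>0$, then $\sup_{\rho\le w}B=\lambda c_1^{1/\alpha}\eta^{1/(1-\alpha)}$. The ratio of the last term to $\Theta$ is then at most $Cc_1^{1/\alpha-1}$, with $C$ independent of $c_1$. Because $\alpha<1$, we can fix $c_1$ so that this ratio is at most $\delta_1/2$. The conclusion follows from Lemma 4 and the choice of $\tau$. □

### C.3 From an estimator to an algorithm for the gap problem

Fix a polynomial-time estimator. Given a formula with $s$ clauses and a sample size $n=n(s)$, proceed as follows.

1. Generate $G$ and simulate $n$ observations from $P_G$.
2. Run the estimator to obtain $d_n$.
3. Simulate $\lceil s^{2\gamma+1}\rceil$ new subjects treated according to $d_n$.
4. Declare the formula satisfiable if their average outcome exceeds $1/2+\Theta$.

The estimator and its output circuits read only $n^{O(1)}$ digits. The functions $K_a$ are Hölder continuous and can be evaluated to $b$ digits in time polynomial in $s$ and $b$, as can $\Theta$. Hence these steps can be carried out, to total variation error $o(1)$, in time $(n+s)^{C_4}$. Here $C_4$ may depend on the estimator, but not on the choice of $n(s)$.

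Suppose that

$$\sup_{P\in\mathcal M_\alpha}\mathrm{Reg}_{n(s)}(P)=o(s^{-\gamma}).\tag{19}$$

The difference $\sup_d\Psi(d)-\Psi(d_n)$ is nonnegative. By Markov's inequality, it is less than $\delta_1\Theta/8$ with probability tending to one, uniformly in $G$. By Chebyshev's inequality, the same holds for the simulation error in step 3. Lemmas 4 and 5 then show that the procedure solves the gap problem with error probability at most $0.1+o(1)$.

For (a), suppose that the worst-case regret is $o((\log n)^{-\gamma})$. Take $\delta_0,c_0$ from Gap-ETH and $n(s)=2^{\lfloor c_0s/C_4\rfloor}$. Then (19) holds and the running time is $O(2^{c_0s})$, a contradiction.

For (b), suppose that the worst-case regret is $O(n^{-c})$. Take $\delta_0$ from the PCP theorem and $n(s)=s^k$, with an integer $k>\gamma/c$. Then (19) holds and the running time is polynomial in $s$. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$.

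Conversely, maximizing $\int\tilde\Psi_z\,dz$ over deterministic grid rules is an NP optimization problem of size $n^{O(1)}$. If $\mathsf{NP}\subseteq\mathsf{BPP}$, it can be solved in polynomial time with failure probability at most $1/n$. By Section 2.3, the resulting estimator has regret $O(\varepsilon_n)$. □
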